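\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}

\title{\textbf{Rigidity at the critical step size and chaos above it for one-call reflection splittings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a solvable inclusion $0\in Ax+Bx$ in a Hilbert space, with $A$ maximally monotone and $B$ monotone and $L$-Lipschitz. Forward-reflected-backward splitting converges for step sizes $\lambda<\frac1{2L}$. Shehu showed that it fails from $\frac1{2L}$ on for the planar matched skew $A=B=LJ$, where $J$ is a quarter turn, and left the nonlinear picture open. We prove that at $\lambda=\frac1{2L}$ this example is the only obstruction. Every orbit converges weakly to a four-cycle centred at a solution, and a nontrivial cycle spans a square on which both operators act as $LJ$ up to constants. The statement is stable: if a scale-free distance $\delta$ from $(A,B)$ to the matched skew is positive, weak convergence holds for $\frac1{2L}\le\lambda\le\frac{1+c_*\delta^2}{2L}$, with $c_*>0$ absolute and the exponent $2$ optimal. Above the critical step the behaviour changes at once. A single smooth planar instance converges globally for all $\lambda\le\frac1{2L}$ and has a chaotic attractor for every $\lambda>\frac1{2L}$. For any rational $L$ and $\lambda>\frac1{2L}$, global convergence is undecidable on $\R^8$, even with $B=LJ$ and $A$ piecewise affine and strongly monotone. All these results also hold for the reflected--forward--backward method.
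\end{abstract}

\section{Result}
Throughout, $A$ is a maximally monotone operator on a real Hilbert space $\mathcal H$, the map $B\colon\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and the set $\zer(A+B)$ of solutions is nonempty. Starting from $x_0,x_{-1}\in\mathcal H$, the \emph{forward-reflected-backward} (FRB) iteration is
\begin{equation}\label{eq:frb}
x_{k+1}=J_{\lambda A}\bigl(x_k-2\lambda Bx_k+\lambda Bx_{k-1}\bigr),
\end{equation}
where $J_{\lambda A}=(I+\lambda A)^{-1}$, and the \emph{reflected--forward--backward} (RFB) iteration is
\begin{equation}\label{eq:rfb}
x_{k+1}=J_{\lambda A}\bigl(x_k-\lambda B(2x_k-x_{k-1})\bigr).
\end{equation}
Malitsky and Tam proved weak convergence of \eqref{eq:frb} to a solution for $0<\lambda<\frac1{2L}$ \cite[Theorem~2.5]{MT}. Cevher and V\~u \cite{CV} proved it for \eqref{eq:rfb} when $0<\lambda<(\sqrt2-1)/L$. Shehu \cite{S} computed the stability threshold of the planar family $A=aI+\gamma J$, $B=J$, where $J$ is a rotation by $\pi/2$. The worst member is the matched skew $A=B$, with threshold $\frac1{2L}$. The nonlinear analogue of this phase diagram is left open in \cite[Remark~3]{S}. We describe all nonlinear instances at the critical step in this section, treat nearby steps in Section~\ref{sec:near}, and show in Section~\ref{sec:above} that no computable diagram exists beyond it.

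An \emph{oriented plane} $(P,J)$ is a two-dimensional subspace $P\subset\mathcal H$ together with one of its two rotations $J$ by a right angle. We say that $(A,B)$ \emph{contains the matched skew} if there are a solution $z$ and an oriented plane $(P,J)$ such that
\begin{equation}\label{eq:match}
B(z+h)=Bz+LJh,\qquad -Bz+LJh\in A(z+h)
\end{equation}
for all sufficiently small $h\in P$.

\begin{theorem}[the matched skew is the only obstruction]\label{thm:rigid}
Let $\lambda=\frac1{2L}$ and let $(x_k)$ be generated by \eqref{eq:frb} or by \eqref{eq:rfb}. There are a solution $z$ and vectors $h_j$, $j\in\mathbb Z$, with $h_{j+2}=-h_j$, $h_0\perp h_1$ and $\|h_0\|=\|h_1\|$, such that
\[
x_{4k+j}\rightharpoonup z+h_j\qquad(k\to\infty).
\]
If $h_0\ne0$, then \eqref{eq:match} holds for every $h$ in the filled square with vertices $h_j$, where $Jh_j=h_{j-1}$. In particular $\frac12(x_k+x_{k+2})$ always converges weakly to a solution. The iterates themselves do so for all initial data if and only if $(A,B)$ does not contain the matched skew.
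\end{theorem}

\begin{proof}
For later use, Steps 1 and 2 allow any $\lambda$ with
\[
\varepsilon:=4\ell^2-1\in[0,\tfrac12],\qquad \ell:=\lambda L .
\]
The letter $C$ denotes absolute constants. We replace $A,B$ by $\lambda A,\lambda B$, so that the step is $1$ and $B$ is $\ell$-Lipschitz. To \emph{centre at} a solution $z$ means to replace $A,B$ by $A+Bz$, $B-Bz$ and move the origin to $z$. This only translates the iterates, and afterwards $0\in A0$ and $B0=0$. We centre at an arbitrary solution.

Let $y_k=x_k$ for FRB and $y_k=2x_k-x_{k-1}$ for RFB, and put $b_k=By_k$. For suitable $a_{k+1}\in Ax_{k+1}$ the iterations read
\begin{equation}\label{eq:rec}
x_{k+1}+a_{k+1}=\begin{cases}x_k-2b_k+b_{k-1}&\text{(FRB)},\\ x_k-b_k&\text{(RFB)}.\end{cases}
\end{equation}
Define the increments
\[
d_k=x_k-x_{k-1},\qquad s_k=y_k-y_{k-1},\qquad e_k=b_k-b_{k-1},
\]
and the four quantities
\[
\eta_k=s_{k+1}+2e_k,\qquad p_k=d_{k+1}+d_{k-1},\qquad
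\alpha_k=\inner{a_k}{x_k}\ge0,\qquad \beta_k=\inner{b_k}{y_k}\ge0 .
\]
All four vanish on the periodic orbits of the matched skew. We first show that they are small on every orbit.

\smallskip\noindent\emph{Step 1: energy.}
Let $\tilde a_k=a_k$ for FRB and $\tilde a_k=2a_k-a_{k-1}$ for RFB. In both cases \eqref{eq:rec} gives $\tilde a_{k+1}+b_{k+1}=-s_{k+1}+e_{k+1}-e_k$ for $k\ge1$. Pair this with $2y_{k+1}$ and put $W_k=\|y_k\|^2-2\inner{e_k}{y_k}+\frac12\|s_k\|^2$. The result is
\[
W_{k+1}-W_k=-2\inner{\tilde a_{k+1}}{y_{k+1}}-2\beta_{k+1}-\tfrac12\|\eta_k\|^2+\tfrac12\bigl(4\|e_k\|^2-\|s_k\|^2\bigr).
\]
For RFB,
\[
\inner{\tilde a_{k+1}}{y_{k+1}}=2\alpha_{k+1}-\alpha_k+2\inner{a_{k+1}-a_k}{d_{k+1}}\ge2\alpha_{k+1}-\alpha_k .
\]
Set $V_k=W_k$ for FRB and $V_k=W_k+2\alpha_k$ for RFB. Since $\|e_k\|\le\ell\|s_k\|$, we obtain
\begin{equation}\label{eq:energy}
V_{k+1}+2\alpha_{k+1}+2\beta_{k+1}+\tfrac12\|\eta_k\|^2\le V_k+\tfrac\varepsilon2\|s_k\|^2\qquad(k\ge1)
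\end{equation}
and $V_k\ge(1-2\ell^2)\|y_k\|^2\ge\frac14\|y_k\|^2$. Put
\[
R=\max(\|x_0\|,\|x_{-1}\|),\qquad D_N=R^2+\varepsilon\sum_{k=1}^N\|d_k\|^2 .
\]
Both $J_A$ and $I-J_A$ are nonexpansive and fix $0$, so $\|x_{k+1}\|+\|a_{k+1}\|\le C\max(\|x_k\|,\|x_{k-1}\|)$. Also $x_k$ is a convex combination of $x_0,y_1,\dots,y_k$. Sum \eqref{eq:energy} up to $N$, and use the growth bound for the first and the last few indices. This gives
\begin{equation}\label{eq:est1}
\max_{k\le N+5}\|x_k\|^2+\sum_{k=1}^{N+3}\bigl(\alpha_k+\beta_k+\|\eta_k\|^2\bigr)\le CD_N .
\end{equation}

\smallskip\noindent\emph{Step 2: only period four survives.}
We claim that
\begin{equation}\label{eq:est2}
\sum_{k=1}^{N+3}\|p_k\|^2\le CD_N .
\end{equation}
Let $S$ be the shift $(Su)_k=u_{k+1}$ and let $\mathsf X=\frac12(S+S^{-1})$, so that $p=2\mathsf Xd$. Put
\[
(\mathsf G,\mathsf H,\nu)=(2-S^{-1},\,1,\,1)\ \text{ for FRB},\qquad
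(\mathsf G,\mathsf H,\nu)=(1,\,2-S^{-1},\,5)\ \text{ for RFB}.
\]
Taking differences in \eqref{eq:rec} gives the last of the identities
\begin{equation}\label{eq:incr}
s_k=(\mathsf Hd)_k,\qquad 2e_k=\eta_k-s_{k+1},\qquad 2(a_k-a_{k-1})=d_{k-1}-(\mathsf G\eta)_{k-1},
\end{equation}
for $k\ge3$; the first two hold for $k\ge1$ by definition. For $k\ge4$, monotonicity of $A$ and $B$ shows that
\[
2\nu\inner{a_k-a_{k-1}}{d_k}+\tfrac12\inner{b_k-b_{k-2}}{y_k-y_{k-2}}+\inner{b_k-b_{k-3}}{y_k-y_{k-3}}\ge0 .
\]
By \eqref{eq:incr}, the left side is a fixed quadratic form in the $d_j,\eta_j$ with $k-3\le j\le k+1$. Let $\hat d,\hat\eta\in\ell^2(\mathbb Z;\mathcal H)$ equal $d,\eta$ on $[1,N]$ and vanish elsewhere. Evaluate the form on $\hat d,\hat\eta$ and sum over $k\in\mathbb Z$. The terms with $4\le k<N$ are nonnegative. Boundedly many others are nonzero, and each is at most $CD_N$ in modulus by \eqref{eq:est1}. The differences of lag two and three contribute the operator
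\[
\mathsf M=\tfrac14(2+2\mathsf X)+\tfrac12(1+2\mathsf X)^2=1+\tfrac52\mathsf X+2\mathsf X^2 .
\]
Thus, with inner products in $\ell^2(\mathbb Z;\mathcal H)$,
\begin{align*}
-CD_N&\le\nu\inner{S^{-1}(\hat d-\mathsf G\hat\eta)}{\hat d}+\inner{\hat\eta-S\mathsf H\hat d}{\mathsf M\mathsf H\hat d}\\
&=-\inner{\hat d}{\mathsf X(\mathsf M\mathsf H^*\mathsf H-\nu)\hat d}+\inner{\hat\eta}{(\mathsf M\mathsf H-\nu S\mathsf G^*)\hat d}.
\end{align*}
Here $\mathsf M\mathsf H^*\mathsf H-\nu$ equals $\mathsf X(\frac52+2\mathsf X)$ for FRB. For RFB we have $\mathsf H^*\mathsf H=5-4\mathsf X$, and it equals $\mathsf X(\frac{17}2-8\mathsf X^2)$. As $\|\mathsf X\|\le1$, the first term is at most $-\frac12\|\mathsf X\hat d\|^2$ in both cases.

In both cases the Laurent polynomial $\mathsf M\mathsf H-\nu S\mathsf G^*+2S\mathsf H$ vanishes at $S=\pm i$, so it is divisible by $\mathsf X$. The second term is therefore at most $C\|\hat\eta\|\,\|\mathsf X\hat d\|-2\inner{\hat\eta}{S\mathsf H\hat d}$. Moreover
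\[
-2\inner{\eta_k}{s_{k+1}}=4\|e_k\|^2-\|\eta_k\|^2-\|s_{k+1}\|^2\le(1+\varepsilon)\|s_k\|^2-\|s_{k+1}\|^2 ,
\]
and summation gives $-2\inner{\hat\eta}{S\mathsf H\hat d}\le CD_N$. Altogether $\frac12\|\mathsf X\hat d\|^2\le CD_N+C\sqrt{D_N}\,\|\mathsf X\hat d\|$. Hence $\|\mathsf X\hat d\|^2\le CD_N$, and \eqref{eq:est2} follows after adding the boundary terms.

\smallskip
From now on $\varepsilon=0$, that is, $\ell=\frac12$.

\smallskip\noindent\emph{Step 3: exact squares.}
Suppose that some vectors $x_j,y_j,a_j,b_j$ satisfy the linear relations above, with $p_j=\eta_j=0$ for $|j|\le3$. Then $x_j+x_{j-2}$ and $y_{j+1}+2b_j$ do not depend on $j$ in the corresponding ranges. Computing $a_j$ from \eqref{eq:rec}, we find vectors $z,b$ and a sequence with $h_{j+2}=-h_j$ such that
\begin{equation}\label{eq:square}
x_j=z+h_j,\quad a_j=-b+\tfrac12h_{j-1},\quad y_j=z+\tilde h_j,\quad b_j=b+\tfrac12\tilde h_{j-1}
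\end{equation}
for $0\le j\le3$, where $\tilde h=\mathsf Hh$. If $p$ and $\eta$ vanish identically, \eqref{eq:square} holds for all $j$.

Assume also that $(x_j,a_j)\in\gra A$ and $(y_j,b_j)\in\gra B$ for $0\le j\le3$. Monotonicity of $A$ at opposite vertices gives $\inner{h_{j-1}}{h_j}\ge0$ for all $j$. These numbers alternate in sign, so they vanish. Monotonicity at adjacent vertices gives $\|h_{j+1}\|^2\ge\|h_j\|^2$ for all $j$, so the norms are equal.

If $h_0\ne0$, then $Jh_j=h_{j-1}$ defines an oriented plane $(P,J)$. For $(w,u)\in\gra A$, the function
\[
h\mapsto\inner{-b+\tfrac12Jh-u}{z+h-w}
\]
is affine on $P$, because $\inner{Jh}{h}=0$. It is nonnegative at the vertices $h_j$, hence on the filled square. By maximality, $-b+\frac12Jh\in A(z+h)$ there. The operator $B$ is also maximally monotone, so in the same way $B(z+h)=b+\frac12Jh$ on the square with vertices $\tilde h_j$. That square contains the first one: for RFB its inradius is $\sqrt{5/2}\,\|h_0\|$. Thus $b=Bz$, the point $z$ is a solution, and \eqref{eq:match} holds on the square. If $h_0=0$, it is immediate that $b=Bz$ and that $z$ is a solution.

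\smallskip\noindent\emph{Step 4: weak limits are exact squares.}
By \eqref{eq:est1} and \eqref{eq:est2}, the orbit is bounded, $\eta_k,p_k\to0$, and $\sum_k(\alpha_k+\beta_k)<\infty$. Every sequence of multiples of $4$ tending to infinity has a subsequence $(k_n)$ along which $x_{k_n+j},y_{k_n+j},a_{k_n+j},b_{k_n+j}$ converge weakly for every $j\in\mathbb Z$. Call the family of limits $x_j^\infty,y_j^\infty,a_j^\infty,b_j^\infty$ a \emph{cluster cycle}. Linear relations pass to weak limits, so it has the form \eqref{eq:square}.

For $(w,u)\in\gra A$, pass to the limit in $\inner{a_k-u}{x_k-w}\ge0$, using $\inner{a_k}{x_k}\to0$:
\[
\inner{a_j^\infty-u}{x_j^\infty-w}\ge\inner{a_j^\infty}{x_j^\infty}.
\]
If the right side is nonnegative, maximality gives $(x_j^\infty,a_j^\infty)\in\gra A$, and testing with this pair shows that the right side is zero. So $\inner{a_j^\infty}{x_j^\infty}\le0$, and equality implies membership in the graph. The same holds for $\inner{b_j^\infty}{y_j^\infty}$ and $B$. By \eqref{eq:square}, these eight numbers ($0\le j\le3$) add up to $-4\inner bz+4\inner bz=0$. They therefore all vanish, and Step 3 applies to every cluster cycle. It remains to show that there is only one.

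\smallskip\noindent\emph{Step 5: the centre is unique.}
Let $z,z'$ be the centres of two cluster cycles. When we centre at $z$, the energy converges by \eqref{eq:energy}, and it equals $\|y_k-e_k-z\|^2-\|e_k\|^2+\frac12\|s_k\|^2+o(1)$. The same is true for $z'$. Hence $\inner{y_k-e_k}{z-z'}$ converges. By \eqref{eq:square}, the mean of four consecutive vectors $y_k-e_k$ tends weakly to $z$ along one subsequence and to $z'$ along the other. So $\inner z{z-z'}=\inner{z'}{z-z'}$, and $z=z'$.

\smallskip\noindent\emph{Step 6: the square is unique.}
Centre at this common $z$, and suppose that some cluster cycle has $h_0\ne0$. Let $\Pi$ be the orthogonal projection onto its plane, which we identify with $\CC$ so that $J=i$. For $h\in\{\pm h_0,\pm h_1\}$ the pair $(h,\frac12Jh)$ lies in both graphs. Monotonicity against these pairs gives
\begin{equation}\label{eq:lock}
\inner{\Pi a_k-\tfrac12J\Pi x_k}{h}\le\alpha_k,\qquad \inner{\Pi b_k-\tfrac12J\Pi y_k}{h}\le\beta_k .
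\end{equation}
The sequences $\Pi a_k-\frac i2\Pi x_k$ and $\Pi b_k-\frac i2\Pi y_k$ are therefore absolutely summable. Put $\zeta_k=(2+i)\Pi x_k-\Pi x_{k-1}$. Projecting \eqref{eq:rec} now gives $\sum_k|\zeta_{k+1}+i\zeta_k|<\infty$, so $\zeta_{4k}$ converges.

Let $(h_j')$ belong to any cluster cycle. By \eqref{eq:square} and \eqref{eq:lock}, $\Pi h_{j-1}'=i\Pi h_j'$. Hence $\lim\zeta_{4k}=2\Pi h_0'$. This applies also to $(h_j)$, so $\Pi h_j'=h_j$ for all $j$. In particular $\|h_j'\|\ge\|h_j\|>0$. Exchanging the two cycles gives equality of the norms, and thus $h_j'=h_j$. The cluster cycle is unique, which proves the weak convergence of $x_{4k+j}$.

Conversely, suppose that \eqref{eq:match} holds near $0$ in $P$. For small $h\in P\setminus\{0\}$, substitution shows that $x_k=z+J^{-k}h$ is a nonconvergent orbit of both schemes.
\end{proof}

\begin{remark}[earlier work]
(i) The matched skew is excluded if $A+B$ is strictly monotone. It is also excluded if $A$ is a convex subdifferential, since \eqref{eq:match} violates cyclic monotonicity. In these cases both schemes converge weakly at $\lambda=\frac1{2L}$. For RFB with a subdifferential, the question of reaching $\frac1{2L}$ is raised in \cite{CLY}.
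(ii) The endpoint results known to us concern other sequences: ergodic averages for unconstrained saddle problems \cite{MOP}, and a Halpern-anchored reflected scheme \cite{LSWZZ}.
(iii) For FRB, $W_k$ is the Lyapunov function of \cite{MT}. Step 2 is a multiplier argument in the spirit of \cite{LRP}. Steps 4 and 5 adapt the arguments of Brezis, Crandall and Pazy \cite{BCP} and of Opial (see \cite{BC}).
\end{remark}

\section{The phase diagram near the worst case}\label{sec:near}

In the linear diagram the threshold rises quadratically as $\gamma$ moves away from the matched value. We show that at least this gain is available for every nonlinear instance.

Call an operator \emph{$\delta$-resonant} on an oriented plane $(P,J)$ if there are $h\in P\setminus\{0\}$ and points $(w_0,u_0),(w_1,u_1),(w_2,u_2)$ of its graph such that each of
\[
w_1-w_0-h,\qquad w_2-w_1+Jh,\qquad L^{-1}(u_1-u_0)-Jh,\qquad L^{-1}(u_2-u_1)-h
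\]
has norm at most $\delta\|h\|$. In words, up to relative error $\delta$ the operator acts as $LJ$ on the legs of some right isosceles triangle. Let $\delta(A,B)$ be the infimum of the $\delta\le1$ for which $A$ and $B$ are $\delta$-resonant on the same oriented plane. Put $\delta(A,B)=1$ if there is no such $\delta$.

\begin{theorem}[stability of the worst case]\label{thm:stable}
There is an absolute constant $c_*>0$ with the following property. If $\delta=\delta(A,B)>0$ and
\[
\frac1{2L}\le\lambda\le\frac{1+c_*\delta^2}{2L},
\]
then every orbit of \eqref{eq:frb} or \eqref{eq:rfb} converges weakly to a solution. The exponent $2$ cannot be lowered.
\end{theorem}

\begin{proof}
We keep the notation of Steps 1 and 2, and first prove that for every $\varepsilon\in[0,\frac12]$,
\begin{equation}\label{eq:crit}
\sum_k\|d_k\|^2<\infty\quad\Longrightarrow\quad x_k\text{ converges weakly to a solution}.
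\end{equation}
Indeed, the orbit is then bounded and $\alpha_k\to0$ by \eqref{eq:est1}. By \eqref{eq:rec}, $a_k+Bx_k\to0$. Since $A+B$ is maximally monotone, every weak cluster point is a solution. For every solution $z$, the energy centred at $z$ converges by \eqref{eq:energy} and differs from $\|x_k-z\|^2$ by $o(1)$. Opial's lemma gives \eqref{eq:crit}.

For $k\ge4$ put $\omega_k=\sum_{|j-k|\le3}(\|\eta_j\|+\|p_j\|)$. By \eqref{eq:est1} and \eqref{eq:est2},
\begin{equation}\label{eq:omega}
\sum_{k=4}^N\omega_k^2\le CD_N .
\end{equation}
Fix $k$ with $h:=d_k\ne0$, and suppose that $\tau:=\omega_k/\|h\|$ is below a small absolute constant. Write $d'=d_{k+1}$, and let $\approx$ mean equality up to $C\tau\|h\|$. Then $d_{k-1}\approx-d'$ and $d_{k+2}\approx-h$, and \eqref{eq:incr} gives
\[
2(a_k-a_{k-1})\approx-d',\qquad 2(a_{k+1}-a_k)\approx h,\qquad 2(a_{k+2}-a_{k+1})\approx d'.
\]
Apply monotonicity of $A$ to the index pairs $(k-1,k)$, $(k,k+1)$, $(k-1,k+1)$ and $(k,k+2)$. This yields
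\[
|\inner h{d'}|+\bigl|\|h\|^2-\|d'\|^2\bigr|\le C\tau\max(\|h\|,\|d'\|)^2 .
\]
So $h$ and $d'$ span a plane, which we can orient so that $d'\approx-Jh$. Let $\tilde h=h$ for FRB and $\tilde h=2h-Jh$ for RFB. Using \eqref{eq:incr} again, we get
\begin{equation}\label{eq:approx}
\begin{aligned}
d_k&=h,& d_{k+1}&\approx-Jh,& a_k-a_{k-1}&\approx\tfrac12Jh,& a_{k+1}-a_k&\approx\tfrac12h,\\
s_k&\approx\tilde h,& s_{k+1}&\approx-J\tilde h,& e_k&\approx\tfrac12J\tilde h,& e_{k+1}&\approx\tfrac12\tilde h .
\end{aligned}
\end{equation}
After our rescaling, $L$ has become $\ell=\frac12+O(\varepsilon)$. Hence $\delta\le C_1(\tau+\varepsilon)$ with $C_1$ absolute. Since $\delta\le1$, we may enlarge $C_1$ so that this also holds when $\tau$ is not small.

In the stated range $\varepsilon\le3c_*\delta^2$, provided $c_*\le1$. For small $c_*$ it follows that $\delta\|d_k\|\le2C_1\omega_k$ for all $k\ge4$. By \eqref{eq:omega},
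\[
\delta^2\sum_{k=1}^N\|d_k\|^2\le CR^2+Cc_*\delta^2\sum_{k=1}^N\|d_k\|^2 .
\]
If $Cc_*\le\frac12$, the sums are bounded and \eqref{eq:crit} applies.

For optimality take $A=\gamma J$, $B=J$ and $L=1$, with $\gamma\ne1$ close to $1$. Comparing the norms of the increments gives $\delta(A,B)\ge|\gamma-1|/(1+\gamma)$. By \cite[Theorem~2]{S}, the iteration has divergent orbits for $\lambda>(4-(\gamma-1)^2)^{-1/2}=\frac12+O((\gamma-1)^2)$. Letting $\gamma\to1$ rules out every exponent below $2$.
\end{proof}

For smooth data, a linear test at the solutions controls the behaviour on arbitrarily large bounded sets.

\begin{theorem}[a linear test]\label{thm:smooth}
Let $\mathcal H=\R^n$ and let $A,B\colon\R^n\to\R^n$ be of class $C^1$. Call a solution $z$ \emph{resonant} if $DA(z)$ and $DB(z)$ have a common complex eigenvector with eigenvalue $iL$. For both schemes the following hold.
\begin{enumerate}
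\item[(i)] If no solution is resonant, then for each bounded set of initial data there is $\bar\lambda>\frac1{2L}$ such that all its orbits converge to solutions for every $\lambda\in[\frac1{2L},\bar\lambda]$.
\item[(ii)] A resonant solution is Lyapunov unstable for every $\lambda>\frac1{2L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose not. Then for each $m\ge2$ there is a nonconvergent orbit with $0\le\varepsilon\le1/m$ and $R$ bounded independently of $m$. By \eqref{eq:crit}, for large $m$ there is a last index $N$ with $\sum_{k=1}^N\|d_k\|^2\le m$. Then $D_N\le R^2+1$. By \eqref{eq:est1} and \eqref{eq:omega}, the orbit up to time $N+5$ and the sum $\sum_{k=4}^N\omega_k^2$ are bounded independently of $m$, while $\sum_{k=4}^N\|d_k\|^2\ge m-O(1)$. So we can choose $k=k(m)\in[4,N]$ with $d_k\ne0$ and $\omega_k/\|d_k\|\to0$. Pass to a subsequence along which the points $x_{k+j}$, $|j|\le5$, and the frames $(h,Jh)/\|h\|$ in \eqref{eq:approx} converge.

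If $d_k\to0$, then $x_k$ tends to a solution $z$ by \eqref{eq:rec}. Dividing \eqref{eq:approx} by $\|h\|$ shows that, in the original scaling, $DA(z)=DB(z)=LJ$ on the limit plane. If $d_k\not\to0$, the limit points satisfy the hypotheses of Step 3 with $h_0\ne0$, and differentiating \eqref{eq:match} gives the same conclusion. In both cases $u-iJu$, for any $u\ne0$ in the plane, is a common eigenvector with eigenvalue $iL$. This is a contradiction.

(ii) The map $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is $C^1$. Its derivative at $(z,z)$ has the roots of $(1+i\ell)r^2-(1-2i\ell)r-i\ell$ among its eigenvalues. As in \cite{S}, for $\ell>\frac12$ one root lies outside the unit circle: its squared modulus is $(3\ell^2+\ell\sqrt{8\ell^2-1})/(1+\ell^2)>1$. Instability follows by linearization.
\end{proof}

\section{The phase diagram above the critical step}\label{sec:above}

In this section $\mathcal H=\CC^n=\R^{2n}$, the map $J$ is multiplication by $i$, and $B=LJ$. Since $B$ is linear, \eqref{eq:frb} and \eqref{eq:rfb} are the same iteration. We write $\ell=\lambda L$ and no longer rescale the operators. At the critical step only rigid quarter turns persist. Above it, every small Lipschitz perturbation of a quarter turn that fixes the origin occurs.

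\begin{theorem}[prescribing the dynamics]\label{thm:embed}
Let $\ell>\frac12$ and put
\[
\kappa=\frac{2\ell-1}{4(1+5\ell)},\qquad \mu=\frac{2\ell-1+i(1-\ell)}{\lambda}.
\]
Let $E\colon\CC^n\to\CC^n$ satisfy $E(0)=0$ and $\Lip E\le\kappa$. Set $F=-J(I+E)$, $G=F^{-1}$ and
\begin{equation}\label{eq:A}
\lambda A=G-I-2\ell JG+\ell JG^2 .
\end{equation}
Then $\Lip(A-\mu I)\le\frac12\re\mu$. In particular $A$ is Lipschitz and strongly monotone, and $\zer(A+B)=\{0\}$. Every orbit of $F$ is an orbit of \eqref{eq:frb}. Conversely, for every orbit $(x_k)$ of \eqref{eq:frb} there is $z_0$ with $\|x_k-F^kz_0\|=O((5/9)^k)$.
\end{theorem}

\begin{proof}
Since $\kappa<\frac1{10}$, the map $F$ is invertible, with $\Lip(G-J)\le2\kappa\le\frac15$ and $\Lip(G^2-J^2)\le6\kappa$. For $G=J$ the right side of \eqref{eq:A} is $\lambda\mu I$. Hence
\[
\lambda\Lip(A-\mu I)\le2(1+5\ell)\kappa=\tfrac12\lambda\re\mu .
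\]
Also $A0=0$, so $0$ is the unique solution.

Put $\Psi=(1-2i\ell)I+i\ell G$, so that $I+\lambda A=\Psi\circ G$. With $v_k=x_{k-1}-Gx_k$, the iteration becomes
\[
\Psi(Gx_{k+1})=\Psi(x_k)+i\ell v_k .
\]
We have $\Psi=(1-\ell-2i\ell)I+i\ell(G-J)$, and therefore $\|\Psi x-\Psi x'\|\ge\frac95\ell\|x-x'\|$. Thus
\begin{equation}\label{eq:v}
\|v_{k+1}\|\le\tfrac59\|v_k\| .
\end{equation}
If $v_0=0$, then $x_{k+1}=Fx_k$ for all $k$. In general, for $m\ge k$,
\[
\|G^{m+1-k}x_{m+1}-G^{m-k}x_m\|\le(\tfrac65)^{m-k}(\tfrac59)^{m+1}\|v_0\| .
\]
So $z_k=\lim_mG^{m-k}x_m$ exists, $z_{k+1}=Fz_k$, and $\|x_k-z_k\|\le2(\frac59)^k\|v_0\|$.
\end{proof}

Smallness of $E$ limits only the speed of the dynamics. The next lemma spreads one application of a given map over many small steps.

\begin{lemma}[slowing down]\label{lem:slow}
Let $K\subset\R^q$, $q\ge2$, be compact. Let $f_t\colon K\to\R^q$, $0\le t\le1$, be bi-Lipschitz embeddings that depend continuously on $t$ in the Lipschitz seminorm, with $f_0$ the inclusion. For every $\theta>0$ there are $T\in4\mathbb N$, rational points $c_0,\dots,c_T$ with $c_T=c_0$, and a rational $\sigma>0$ with the following properties. The sets $K_j=c_j+\sigma f_{j/T}(K)$ lie in the ball of radius $\frac14$ about $0$ and are pairwise disjoint, except possibly for $K_0$ and $K_T$. On $\hat K=K_0\cup\dots\cup K_{T-1}$, the map
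\[
g\bigl(c_j+\sigma f_{j/T}(w)\bigr)=c_{j+1}+\sigma f_{(j+1)/T}(w)
\]
satisfies $\sup\|g-I\|\le\theta$ and $\Lip(g-I)\le\theta$.
\end{lemma}

\begin{proof}
The numbers $\Lip(f_t^{-1})$ are bounded, by continuity and compactness of $[0,1]$. On a single $K_j$, the Lipschitz constant of $g-I$ is at most $\Lip(f_{(j+1)/T}-f_{j/T})\Lip(f_{j/T}^{-1})$. This is below $\theta$ for large $T$, whatever $\sigma$ and the $c_j$ are. Take $c_j=\frac18e^{2\pi ij/T}$ in a coordinate plane. The map $c_j\mapsto c_{j+1}-c_j$ is multiplication by $e^{2\pi i/T}-1$, so its size and Lipschitz constant are below $\theta$ for large $T$. These finitely many strict inequalities survive a small move of the $c_j$ to rational points. As $\sigma\to0$ each $K_j$ shrinks to $c_j$, which gives the remaining assertions.
\end{proof}

By a \emph{chaotic attractor} we mean a compact invariant set that attracts an open neighbourhood and on which the map is topologically transitive with positive topological entropy. Let $\Phi_\lambda$ be the state map $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$.

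\begin{theorem}[direct transition to chaos]\label{thm:chaos}
Let $B=LJ$ on $\R^2$.
\begin{enumerate}
\item[(i)] Let $\lambda>\frac1{2L}$, and let $f$ be a smooth orientation-preserving embedding of the closed unit disc into its interior. There are a smooth, Lipschitz, strongly monotone $A$, an integer $T\geq1$ and an affine bijection $\phi$ of $\R^2$ such that, for every $w$ in the disc, some orbit of \eqref{eq:frb} satisfies $x_{Tk}=\phi(f^k(w))$ for all $k\ge0$.
\item[(ii)] There is a single smooth, Lipschitz, strictly monotone $A$ on $\R^2$ such that all orbits converge to the unique solution for every $\lambda\in(0,\frac1{2L}]$, while $\Phi_\lambda$ has a chaotic attractor for every $\lambda>\frac1{2L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Extend $f$ to an embedding of a slightly larger closed disc $K$ into the unit disc. The embeddings $w\mapsto tf(0)+(f(tw)-f(0))/t$ join $f$ to $Df(0)$, and a path of matrices with positive determinant joins $Df(0)$ to the identity. Apply Lemma~\ref{lem:slow} to the resulting path from the inclusion to $f$, with $\theta=\kappa/5$. Define
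\[
E\bigl(i^m(1+w)\bigr)=i^m\bigl(g(w)-w\bigr)\qquad(w\in\hat K,\ 0\le m\le3),
\]
and $E(x)=0$ for $|x|\le\frac12$ and for $|x|\ge2$. This map is $4\theta$-Lipschitz, and Kirszbraun's theorem extends it to $\CC$ with the same constant.

The extension is smooth in the interior of the sets $i^m(1+\hat K)$. Let $\chi$ be a smooth cut-off with values in $[0,1]$, supported in this interior and equal to $1$ on the part that comes from the closed unit disc. Replace $E$ by $\chi E+(1-\chi)E'$, where $E'$ is a sufficiently fine mollification of $E$. The new $E$ is smooth, $\kappa$-Lipschitz and supported in the annulus $\Omega=\{\frac13<|x|<3\}$. Where $\chi=1$ we have $F(i^m(1+w))=i^{m-1}(1+g(w))$. Since $4$ divides $T$, it follows that $F^T\circ\phi=\phi\circ f$ on the unit disc, with $\phi(w)=1+c_0+\sigma w$. Theorem~\ref{thm:embed} proves (i). Note that $A=\mu I+Q$, with $Q$ smooth and supported in $\Omega$.

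(ii) We use two classical facts. Say that a diffeomorphism $\Phi$ has a hyperbolic attractor in a bounded open set $U$ if $\Phi(\overline U)\subset U$ and the set $\bigcap_{k\ge0}\Phi^k(U)$ is uniformly hyperbolic. First, some $f$ as in (i) has a transitive hyperbolic attractor of positive entropy; an iterate of Plykin's example will do \cite{P}, \cite[\S17.2]{KH}. Second, if $\Phi$ has a hyperbolic attractor in $U$, then so does every diffeomorphism sufficiently $C^1$-close to $\Phi$ on $\overline U$, and the dynamics on the two attractors are topologically conjugate \cite[Chapter~8]{Shub}.

Fix $\lambda>\frac1{2L}$ and apply (i) to Plykin's map. Then $F^T$ has a hyperbolic attractor $\Lambda$ in some set $U$. The map $\Phi_\lambda$ is a diffeomorphism, since \eqref{eq:frb} can be solved smoothly for $x_{k-1}$. In the coordinates $(x_k,v_k)$ it preserves the plane $v=0$, acts there as $F$, and contracts $v$ by \eqref{eq:v}. For small $\tau$, therefore, $\Phi_\lambda^T$ maps the closure of $U'=U\times\{|v|<\tau\}$ into $U'$, and its attractor there is $\Lambda\times\{0\}$.

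This attractor is hyperbolic. The unstable bundle of $\Lambda$ is invariant and uniformly expanded. On the quotient by this bundle, the derivative is block triangular with uniformly contracting diagonal blocks, so it contracts uniformly. A geometric series then gives an invariant contracting complement.

Now keep $A$ fixed and vary the step. By persistence, there is an open interval around $\lambda$ such that for each $\lambda'$ in it, $\Phi_{\lambda'}^T$ has a conjugate attractor in $U'$. The union of its first $T$ images is a chaotic attractor of $\Phi_{\lambda'}$. If $\tau$ and the interval are small, the iterates of all orbits starting in $U'$ stay in $\Omega$.

Countably many of these intervals cover $(\frac1{2L},\infty)$. Let $A_m=\mu_mI+Q_m$, $m\ge1$, be the corresponding operators. They satisfy $\re\mu_m>0$ and $|\mu_m|\le\sqrt5\,L$. Choose radii $R_m\to\infty$ and a smooth path $\mu(t)$, $t\in\R$, as follows. The path equals $\mu_1$ near $-\infty$, equals $\mu_m$ when $e^t\in[R_m/3,3R_m]$, and in between runs along the segment from $\mu_m$ to $\mu_{m+1}$ with $|\mu'|\le\frac12\re\mu$. This is possible if the radii grow fast enough. Put $A0=0$ and
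\[
Ax=\mu(\log|x|)\,x+\sum_mR_mQ_m(x/R_m)\qquad(x\ne0).
\]
At each point, $DA$ differs from multiplication by the local value of $\mu$ by at most $\frac12\re\mu$ in norm. So $A$ is smooth, Lipschitz and strictly monotone. On $R_m\Omega$ we have $Ax=R_mA_m(x/R_m)$. Since $B$ is linear, scaling by $R_m$ carries orbits for $A_m$ that stay in $\Omega$ to orbits for $A$. This gives a chaotic attractor for every $\lambda>\frac1{2L}$. Convergence for $\lambda<\frac1{2L}$ is the theorem of \cite{MT}. At $\lambda=\frac1{2L}$ it follows from Theorem~\ref{thm:rigid} and strict monotonicity.
\end{proof}

For the linear family of \cite{S}, convergence is decided by a cubic polynomial. For piecewise affine operators no algorithm decides it.

\begin{theorem}[undecidability]\label{thm:undec}
Fix rational numbers $L>0$ and $\lambda>\frac1{2L}$, and let $B=LJ$ on $\R^8$. No algorithm decides, given a continuous, piecewise affine, strongly monotone $A\colon\R^8\to\R^8$ with finitely many pieces, rational data and $A0=0$, whether \eqref{eq:frb} converges to the solution $0$ for all initial data.
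\end{theorem}

\begin{proof}
Hooper \cite{H} proved that it is undecidable whether a Turing machine has an \emph{immortal configuration}: a state and an arbitrary two-sided infinite tape from which it never halts. We reduce this problem to ours.

\smallskip\noindent\emph{Encoding the machine.}
Let the states be nonnegative integers and let the alphabet be $\{0,\dots,m-1\}$. The maps $\pi_a(s)=(s+2a)/(2m)$ send $[0,1]$ onto disjoint closed subintervals. Consider the triples $(q,a,b)$ such that the machine, in state $q$ and scanning $a$, does not halt; here $b$ is the symbol to the left of the head. Number them $\iota=0,\dots,n-1$. Let $q'$ be the next state and $a'$ the symbol written. For $s,t,r\in[0,1]$ put
\[
f\bigl(2q+\pi_bs,\ \pi_at,\ r\bigr)=
\begin{cases}
\bigl(2q'+\pi_{a'}\pi_bs,\ t,\ \frac{r+2\iota}{2n}\bigr)&\text{for a move to the right},\\[2pt]
\bigl(2q'+s,\ \pi_b\pi_{a'}t,\ \frac{r+2\iota}{2n}\bigr)&\text{for a move to the left}.
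\end{cases}
\]
The domain $K\subset\R^3$ consists of $n$ disjoint closed boxes. The map $f$ is affine and injective on each, and the images are disjoint because of the third coordinate. So $f$ is bi-Lipschitz.

Encode a half-tape $a_0a_1\cdots$ as $\lim_j\pi_{a_0}\cdots\pi_{a_j}(0)$. An immortal configuration then gives an $f$-orbit that stays in $K$. Conversely, decode any $s\in[0,1]$ by stripping off maps $\pi_a$ for as long as possible and padding with zeros. The decoding of $\pi_as$ is $a$ followed by the decoding of $s$. Hence an $f$-orbit that stays in $K$ decodes to a run that never halts.

\smallskip\noindent\emph{Slowing it down.}
Identify $K$ with $K\times\{0\}\subset\R^6=\CC^3$. Join the embeddings
\[
(w,0),\quad(w,f(w)),\quad(0,f(w)),\quad(f(w),f(w)),\quad(f(w),0)
\]
by line segments. At each time one component equals $w$ or $f(w)$, so all maps on this path are bi-Lipschitz. Apply Lemma~\ref{lem:slow} with $\theta=\kappa/26$. Some $g$-orbit stays in $\hat K$ forever if and only if some $f$-orbit stays in $K$ forever.

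\smallskip\noindent\emph{Controlling all other orbits.}
In $\CC^4$ let $\Sigma=\bigcup_{j=0}^3i^j(\{1\}\times\hat K)$, and set $E^0(i^j(1,w))=i^j(0,g(w)-w)$. Let $|\cdot|_\infty$ be the maximum norm of $\R^8$, which $J$ preserves. In this norm $\Sigma$ lies on the unit sphere and $E^0$ is $\vartheta$-Lipschitz, where $\vartheta=3\theta$. Let $\rho(x)\le|x|_\infty$ be the distance in this norm from $x$ to $\Sigma\cup\{0\}$. For each real coordinate $l$, let $E_l(x)$ be the point of the interval
\[
\bigl\{\xi\in\R:\ |\xi+\vartheta x_l|\le\vartheta(|x|_\infty-\rho(x))\bigr\}
\]
nearest to $\min_{y\in\Sigma}\bigl(E^0_l(y)+\vartheta|x-y|_\infty\bigr)$.

On $\Sigma$ this minimum is $E_l^0(x)$, and it already lies in the interval. Indeed, $E_l^0(x)=0$ for $l=1,2$, while $|E_l^0(x)|\le\vartheta/3$ and $|x_l|\le\frac14$ for $l\ge3$. So $E$ extends $E^0$. Moreover $E(0)=0$, and $E$ is $3\vartheta$-Lipschitz in the maximum norm. Its Euclidean Lipschitz constant is thus at most $9\sqrt8\,\theta\le\kappa$. By the choice of the interval, $F=-J(I+E)$ satisfies
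\[
|Fx|_\infty\le|x|_\infty-\vartheta\rho(x).
\]
Along every $F$-orbit, therefore, the norm is nonincreasing and $\rho\to0$. Either the orbit tends to $0$, or its limit points form a nonempty $F$-invariant subset of $\Sigma$. On $\Sigma$ we have $F(i^j(1,w))=i^{j-1}(1,g(w))$. Hence all $F$-orbits tend to $0$ if and only if no $g$-orbit stays in $\hat K$, that is, if and only if the machine has no immortal configuration. By Theorem~\ref{thm:embed}, this is equivalent to global convergence of \eqref{eq:frb} for the operator $A$ in \eqref{eq:A}.

The reduction is effective. Suitable $T,c_j,\sigma$ can be found by enumeration, since the conclusions of Lemma~\ref{lem:slow} are decidable semialgebraic conditions. The graphs of $E$, $G$ and $A$ are then defined by first-order formulas in rational linear inequalities. Quantifier elimination presents them as piecewise affine maps with rational data.
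\end{proof}

\begin{remark}[sources and scope]
(i) The idea that maps close to a trivial one can carry complicated dynamics goes back to Ruelle and Takens \cite{RT}; see Turaev \cite{T} for much finer results. The passage through the graph of $f$ is Klee's trick. The affine encoding of machines follows Moore \cite{Mo}, and Hooper's theorem was applied to global stability in \cite{BBKT}. Chaos and universality are also known for other learning dynamics in games \cite{PPP,AFP}. What is new here is that these phenomena occur on monotone inclusions with a unique solution and begin exactly at the sharp step-size constant.
(ii) Theorem~\ref{thm:stable} gives a guaranteed range of steps of the correct order, not the exact threshold of a given instance, and we have not computed $c_*$.
(iii) The constructions of this section use a backward operator that is not required to be a subdifferential, so they make no claim about variational inequalities. We do not know whether global convergence is decidable in the plane.
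\end{remark}

\end{document}
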